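# Characterizing the Exact ROC Limits of Memory-Bounded Testing in the Coin Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coin problem, a learner with $w$ memory states reads $n$ flips and decides whether the probability of heads is $(1+\gamma)/2$ or $(1-\gamma)/2$. Earlier work determines the required number of memory bits up to a constant factor. We determine the required number of states up to a factor $1+o(1)$, throughout the range $\log^2(1/\gamma)\ll w\ll1/\gamma$. More generally, we characterize all receiver operating characteristic (ROC) curves that such learners attain in the limit. The attainable set depends only on $nw\gamma^3$ and is described by a geometric cost. We solve the resulting variational problems for accuracy and for the area under the curve. The curve of largest area is unique, and it is logistic, whereas unlimited memory gives a binormal curve.

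## Introduction

Deciding between two nearby distributions is a basic step in many learning problems. With unlimited memory, its asymptotic theory is complete. The log-likelihood ratio is approximately normal, the optimal ROC curve is binormal, and the sample size needed for any pair of error rates is known with its leading constant.

Much less is known when the learner must summarize the past in one of $w$ states (Cover 1969; Hellman and Cover 1970). The standard test case is the coin problem (Brody and Verbin 2010), in which the probability of heads is $\frac12\pm\beta$. For $\beta=n^{-c}$, Braverman, Garg, and Zamir (2021) showed that $O(\log n)$ states suffice when $c<1/3$ and that polynomially many are necessary when $c>1/3$. This determines $\log w$ up to a constant factor. It does not give the error of the best learner for a given $n$ and $w$, nor the curve that replaces the binormal one.

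This paper answers both questions. We assign a cost to each ROC curve and prove that a curve is attainable exactly when it lies under one whose cost is within budget. We then derive closed forms for the optimal accuracy and the optimal area under the ROC curve (AUC). For example, when $\beta=n^{-c}$ and $1/3<c<1/2$, success probability $2/3$ takes
$$w=(a+o(1))\,n^{3c-1}$$
states, for an explicit constant $a\approx0.00644$.

## Problem formulation

Let $X_1,\dots,X_n$ be independent flips. The probability of heads is $p=(1+\gamma)/2$ under the positive hypothesis and $q=(1-\gamma)/2$ under the negative one. A *tester* starts in a fixed state $S_0$ and draws $S_i\in\{1,\dots,w\}$ from a distribution that depends on $(i,S_{i-1},X_i)$. Equivalently, it is a randomized read-once branching program of width $w$ and length $n$.

A randomized decision based on a variable $S$ has a false positive rate $x$ and a true positive rate $y$. The pairs $(x,y)$ with $y\ge x$ form the ROC region of $S$. In general, an *ROC region* is a closed convex subset $K$ of $\triangle=\{0\le x\le y\le1\}$ that contains $(0,0)$ and $(1,1)$. Its upper boundary is the ROC curve, its AUC is $A(K)=\frac12+\mathrm{area}(K)$, and its accuracy is $\max_K(1-x+y)/2$. ROC regions form a compact space under the Hausdorff distance. The region of a tester is that of $S_n$.

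All limits are taken in the regime
$$\gamma\to0,\qquad \frac{w}{\log^2(1/\gamma)}\to\infty,\qquad w\gamma\to0,\qquad nw\gamma^3\to\tau\in(0,\infty).\tag{1}$$

We use the standard dual description of a region. The *risk line* of a point $z=(x,y)$ and the *risk curve* of $K$ are
$$R_z(\phi)=e^{\phi}x+e^{-\phi}(1-y),\qquad E_K(\phi)=\min_{z\in K}R_z(\phi),\qquad\phi\in\mathbb R.$$
The diagonal has risk curve $T(\phi)=e^{-|\phi|}$, and the accuracy of $K$ is $1-E_K(0)/2$.

Since $e^\phi R_z$ is affine in $e^{2\phi}$, the map $K\mapsto E_K$ is an order-reversing bijection onto the functions $0\le E\le T$ for which $e^\phi E$ is concave in $e^{2\phi}$. This concavity is equivalent to $E-E''\ge0$ in the sense of distributions. Convergence of regions is equivalent to pointwise convergence of risk curves. We also have $R_z''=R_z$, $|R_z'|\le R_z$ and $|E_K'|\le E_K$.

Write $\langle F,G\rangle=\int(FG+F'G')$ for the inner product of the Sobolev space $H^1(\mathbb R)$, with norm $\|\cdot\|$. The squared Hellinger distance and the AUC of $K$ are
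$$H(K)=1-\tfrac12\int E_K,\qquad A(K)=1-\tfrac14\|E_K\|^2.\tag{2}$$
We take the first formula as a definition. To verify the second, consider a polygonal ROC curve with edge vectors $(Q_i,P_i)$. Then $E_K=\sum_i\sqrt{P_iQ_i}\,T(\cdot-\phi_i)$, where $e^{2\phi_i}=P_i/Q_i$ and terms with $P_iQ_i=0$ are omitted. Because $\langle T,F\rangle=2F(0)$,
$$\|E_K\|^2=2\sum_{i,j}\min(P_iQ_j,P_jQ_i)=4(1-A(K)).$$
The general case follows by polygonal approximation and dominated convergence. Both $H$ and $A$ are continuous and increasing in $K$.

## Methods

### The case of a single flip

We first describe what one flip can do. If a decision follows a rule with rates $z_1$ after heads and a rule with rates $z_0$ after tails, its rates are
$$z_1\circ z_0=(qx_1+px_0,\;py_1+qy_0).$$
In particular, $z\circ z=z$.

**Lemma 1.**

*(a) The risk curve of $S_i$ is the minimum of $T$ and at most $w-1$ lines $R_{z_1\circ z_0}$, where $R_{z_0}$ and $R_{z_1}$ lie on or above the risk curve of $S_{i-1}$.*

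*(b) Take at most $w-1$ points $z_1\circ z_0$, with $z_0,z_1$ in the region of $S_{i-1}$. The transition can be chosen so that the region of $S_i$ contains all of these points that lie in $\triangle$.*

*Proof.* The ROC curve of $S_i$ has at most $w$ edges, and each vertex is a decision based on $(S_{i-1},X_i)$. This gives (a).

For (b), the region spanned by the points has at most $w$ upper edges. It is therefore the region of an experiment with $w$ outcomes, and it lies inside the region of $(S_{i-1},X_i)$. By the theorem of Blackwell (1953), if the region of one finite binary experiment contains that of another, a Markov kernel maps the first pair of distributions to the second. That kernel is the required transition. ∎

Put $\theta=\operatorname{artanh}\gamma$ and assume $\theta\le1$. A *piece* of a risk curve is a maximal interval of positive length on which it equals one risk line.

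**Lemma 2.** *Let $E$ be the minimum of $T$ and finitely many risk lines, and let $z=z_1\circ z_0$ with $R_{z_0},R_{z_1}\ge E$. Suppose the window $W=\{R_z<E\}$ is nonempty and meets $r$ pieces of $E$. Then $W$ is an interval of length at most $2\theta$. Replacing $E$ by $\min(E,R_z)$ increases $H$ and $A$ by amounts that satisfy*
$$\frac{(\Delta H)^2}{\Delta A}\le\frac23\,\theta^3\Big(1-\frac{1-\theta^2}{r^2}\Big).\tag{3}$$

*Proof.* By concavity, $W$ is an open interval. Since $p=e^{\theta}/(2\cosh\theta)$ and $q=e^{-\theta}/(2\cosh\theta)$,
$$R_z(\phi)=\frac{R_{z_1}(\phi-\theta)+R_{z_0}(\phi+\theta)}{2\cosh\theta}\ge\frac{E(\phi-\theta)+E(\phi+\theta)}{2\cosh\theta}.$$
Also, $R_z(\phi-\theta)+R_z(\phi+\theta)=2\cosh\theta\,R_z(\phi)$. Hence $W$ cannot contain both $\phi-\theta$ and $\phi+\theta$, which bounds its length.

Let $g=(E-R_z)_+$. Integration by parts on $W$ gives $\int_W(R_zg+R_z'g')=0$. By (2),
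$$\Delta H=\tfrac12\int g,\qquad\Delta A=\tfrac14\|g\|^2.\tag{4}$$

For an interval $I$ with center $c$ and half-length $t$, let $\chi_I=(1-\cosh(\phi-c)/\cosh t)_+$. Then $\langle F,\chi_I\rangle=\int F$ whenever $F$ vanishes outside $I$. In particular, $\|\chi_I\|^2=2(t-\tanh t)$, which lies between $\frac23t^3(1-t^2)$ and $\frac23t^3$.

The pieces of $E$ cut $W$ into intervals $W_1,\dots,W_r$. On each of them $g''=g$, so $\langle g,\chi_{W_j}\rangle=0$. Thus $\int g=\langle g,\chi_W-\sum_j\chi_{W_j}\rangle$, and Cauchy–Schwarz gives
$$\frac{(\int g)^2}{\|g\|^2}\le\Big\|\chi_W-\sum_j\chi_{W_j}\Big\|^2=\|\chi_W\|^2-\sum_j\|\chi_{W_j}\|^2.$$
The half-lengths $t_j$ of the $W_j$ sum to the half-length $t\le\theta$ of $W$. Therefore $\sum_jt_j^3\ge t^3/r^2$, and (3) follows. ∎

### The cost of an ROC region

For $k>0$, define
$$D_k(K)=\max_{V\subseteq K}\Big\{H(K)-H(V)-k\big(A(K)-A(V)\big)\Big\},\qquad C(K)=2\int_0^\infty D_k(K)\,dk,$$
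where $V$ ranges over ROC regions. We call $C(K)\in[0,\infty]$ the *cost* of $K$.

Define $h$ on $[0,1)$ by $h(1-\operatorname{sech}v)=v-\tanh v$. Then $h'(1-\operatorname{sech}v)=\sinh v$, so $h$ is increasing and convex.

**Lemma 3.** *The maximum in $D_k(K)$ is attained by a unique region $V_k$. Let $V_0$ be the diagonal, let $V_\infty=K$, and let $E^s$ be the risk curve of $V_{1/s}$.*

*(a) $V_k$ is nondecreasing and continuous in $k\in[0,\infty]$, and nondecreasing in $K$.*

*(b) For $k<\infty$, the ROC curve $f_k$ of $V_k$ has $f_k(0)=0$ and a Lipschitz derivative. Moreover, $e^{-4k}\le f_k'\le e^{4k}$, and $0\le-f_k''\le4k(f_k')^{3/2}$ almost everywhere.*

*(c) For $0\le s<s'<\infty$, we have $0\le E^{s'}-E^s<s'-s$ and*
$$\frac{H(V_{1/s})-H(V_{1/s'})}{s'-s}\ge h\Big(\frac{E^{s'}(0)-E^s(0)}{s'-s}\Big).$$

*(d) The cost satisfies*
$$C(K)=\int_0^\infty2k\big(A(K)-A(V_k)\big)dk=\int_0^\infty k^2\,dA(V_k)=\int_0^\infty\big(H(K)-H(V_k)\big)dk.$$

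*Proof.* Put $s=1/k$. By (2), we must minimize $\frac12\|F\|^2-s\int F$ over risk curves $F\ge E_K$. We first minimize over all $F\in H^1$ with $E_K\le F\le T$. On this closed convex set the objective is continuous, coercive and strictly convex. It has a unique minimizer $E^s$, characterized by
$$\langle E^s,F-E^s\rangle\ge s\int(F-E^s)\quad\text{for all feasible }F.\tag{5}$$
Local perturbations give
$$E^s-(E^s)''\ge s\ \text{ on }\{E^s<T\},\qquad E^s-(E^s)''\le s\ \text{ on }\{E^s>E_K\}.\tag{6}$$
As a function of $e^{2\phi}$, the function $e^\phi E^s$ is therefore locally concave where $E^s<T$. At every other point it touches its concave upper bound $e^\phi T$. It thus has a local upper supporting line everywhere, so it is concave. Hence $E^s$ is a risk curve, which proves existence and uniqueness of $V_k$.

Next, we prove monotonicity. Let $\tilde E$ be the minimizer for a parameter $s'\ge s$ and a lower constraint at least $E_K$. Put $Z=(E^s-\tilde E)_+$. Apply (5) to $E^s$ with $F=E^s-Z$ and to $\tilde E$ with $F=\tilde E+Z$. Adding gives $-\|Z\|^2\ge(s'-s)\int Z$, so $Z=0$.

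For (c), let $Z=(E^{s'}-E^s)/(s'-s)\ge0$. By (6), $Z-Z''\le1$ on $\{Z>0\}$. This also holds for $s=0$, because $E_K-E_K''\ge0$. Suppose $Z$ attains its maximum $m>0$ at $\phi_0$. Near $\phi_0$ we have $Z''\ge-1$, so $Z$ is differentiable at $\phi_0$ with derivative zero.

The difference $U=Z-1+(1-m)\cosh(\phi-\phi_0)$ satisfies $U''\ge U$ and $U(\phi_0)=U'(\phi_0)=0$. By variation of constants, $U\ge0$ on the component of $\{Z>0\}$ that contains $\phi_0$. Since $Z$ vanishes at infinity, this forces $m<1$ and
$$Z\ge\big(1-(1-m)\cosh(\phi-\phi_0)\big)_+.$$
Integrating gives $\frac12\int Z\ge h(m)\ge h(Z(0))$. This proves (c), and with it continuity for $k>0$.

For (b), let $O=\{E^s<T\}$. If $O$ is empty, then $f_k(x)=x$. Otherwise $O$ is an interval containing $0$, because $|(E^s)'|\le E^s$. The measure $\mu=E^s-(E^s)''$ has total mass $\int E^s\le2$, and $\mu\ge s\,d\phi$ on $O$. So $O\subseteq[-2k,2k]$. This gives $f_k(0)=0$, the slope bounds, and continuity at $k=0$.

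All slopes of $f_k$ have the form $e^{2\phi}$ with $\phi\in\overline O$. The point with supporting slope $e^{2\phi}$ has abscissa $x(\phi)=\frac12e^{-\phi}(E^s+(E^s)')$, so $dx=-\frac12e^{-\phi}\mu(d\phi)$. Points with slopes $e^{2\phi}$ and $e^{2\phi'}$ are therefore at least $\frac s2|e^{-\phi}-e^{-\phi'}|$ apart horizontally. Thus $(f_k')^{-1/2}$ is $2k$-Lipschitz, which proves (b).

Finally, $D_k$ is convex in $k$ with subgradient $-(A(K)-A(V_k))$, and $0\le D_k\le H(K)-H(V_k)\to0$ as $k\to\infty$. Hence $D_k=\int_k^\infty(A(K)-A(V_j))\,dj$. Tonelli's theorem gives the first two formulas in (d). The third follows from $H(K)-H(V_k)=D_k+k(A(K)-A(V_k))$. ∎

### The case of a long stream

Our testers raise the ROC curve through the family $V_k$. Fix a small $\rho>0$ and let $\Omega=[-2\rho,1+2\rho]$. Call $(x,y)$ *available* if the current region contains a point $(x',y')$ with $x'\le x+2\rho$ and $y'\ge y-2\rho$. A function is available on a set if its graph over that set is.

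Available points form a convex set that is closed under lowering $y$. By Lemma 1(b), one flip makes any $w-1$ products $z_1\circ z_0$ of available points available. The following lemma is proved in the Appendix.

**Lemma 4.** *Fix $\sigma,\kappa,\varepsilon>0$, functions $f,g\in C^2(\mathbb R)$, and a compact interval $I\subset(-\frac12,\frac32)$ whose interior contains the support of $g$. Suppose that $g\le0$ outside $[-\rho,1+\rho]$, and that*
$$(f+tg)'>\sigma,\qquad(f+tg)''>-\kappa\qquad\text{on }I,\text{ for all }t\in[0,1].$$
*If $f-o(1)$ is available on $\Omega$, then $f+g-o(1)$ can be made available on $\Omega$ using at most*
$$\Big((1+\varepsilon)\frac{27\kappa^2}{256\sigma^3}\int g_++o(1)\Big)\frac1{w\gamma^3}$$
*further flips.*

**Theorem 1.** *In the regime (1), the following hold.*

*(a) Every subsequential limit of regions of testers is contained in an ROC region $K$ with $C(K)\le\frac{16}{27}\tau$.*

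*(b) If $C(K)\le\frac{16}{27}\tau$, there are testers whose regions $K_\gamma$ satisfy $\max_{z\in K}\operatorname{dist}(z,K_\gamma)\to0$.*

*Proof.* We begin with (a). List the lines of Lemma 1(a) for $S_1,\dots,S_n$ in order of time. Start from $E_0=T$ and insert them one at a time by taking minima, skipping lines with empty windows. This gives $E_0\ge\dots\ge E_N$ with $N\le nw$, and Lemma 2 applies to every insertion. The region $\widehat K_\gamma$ of $E_N$ contains the region of the tester.

Suppose the $t$-th window meets $r_t$ pieces. The insertion then changes the number of pieces by at most $3-r_t$. There are two pieces initially, and always at least two because windows are bounded. Hence $\sum_tr_t\le3N$, and Jensen's inequality gives $\sum_tr_t^{-2}\ge N/9$.

Put $\Sigma_\gamma(k)=\sum_t(\Delta H_t-k\Delta A_t)_+$. By (3),
$$2\int_0^\infty\Sigma_\gamma(k)\,dk=\sum_t\frac{(\Delta H_t)^2}{\Delta A_t}\le\frac{16}{27}\,nw\,\theta^3\Big(1+\frac{\theta^2}8\Big).\tag{7}$$

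Next, fix a region $V$ with risk curve $F$, and follow the sequence $\min(E_t,F)$. It runs from $V$ to $K'=\operatorname{conv}(\widehat K_\gamma\cup V)$. If $F\ge E_{t-1}$ throughout the $t$-th window, then by (4) its increments in $H$ and $A$ are exactly $\Delta H_t$ and $\Delta A_t$.

Otherwise, $F<E_{t-1}$ somewhere in the window. Let $R_z$ be the inserted line. The function $\log(E_{t-1}/R_z)$ is 2-Lipschitz and vanishes at the ends of the window, so it is at most $2\theta$ inside. Since $|F'|\le F$ and $|R_z'|\le R_z$, it follows that $F\le e^{6\theta}R_z$ on the whole window. Such a step lowers $\min(E_t,F)$ only within the band between $e^{-6\theta}F$ and $F$. All such steps together therefore add at most $\frac12\int6\theta F\le6\theta$ to $H$, and none decreases $A$. We conclude that
$$H(K')-H(V)-k\big(A(K')-A(V)\big)\le\Sigma_\gamma(k)+6\theta.$$

Pass to a subsequence along which $\widehat K_\gamma\to K$. For each $V\subseteq K$ we have $K'\to K$, so $D_k(K)\le\liminf\Sigma_\gamma(k)$. Fatou's lemma and (7) give $C(K)\le\frac{16}{27}\tau$.

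We now prove (b). By Lemma 3(a,d), there is $\bar k<\infty$ with $V_{\bar k}$ arbitrarily close to $K$ and
$$\int_0^{\bar k}k^2\,dA(V_k)<\tfrac{16}{27}\tau.\tag{8}$$
Indeed, if equality first occurs at a finite $k^*$, then $V_{k^*}=K$, and we take $\bar k$ slightly below $k^*$. Constants in the rest of the proof depend only on $\bar k$.

Extend each $f_k$, $k\le\bar k$, to $\mathbb R$ by its tangents at $0$ and $1$. Let $F_k$ be its convolution with a smooth even probability density supported in $[-\rho,\rho]$. Then $F_0(x)=x$ is available on $\Omega$ before any flip. By Lemma 3(a,b) and the Arzelà–Ascoli theorem, $f_k$ is continuous in $k$ in the $C^1$ norm. So $F_k$ is continuous in $k$ in the $C^2$ norm on bounded intervals.

For $k<k'$, the difference $f_{k'}-f_k$ is nonnegative on $[0,1]$ and nonpositive outside it. Hence $F_{k'}-F_k\le0$ outside $[-\rho,1+\rho]$, and
$$\int(F_{k'}-F_k)_+\le A(V_{k'})-A(V_k).$$

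Take finitely many smooth functions $\psi_i\ge0$, with supports of length at most $\rho$, whose sum is at most $1$ and equals $1$ on $\Omega$. Take a partition $0=k_0<k_1<\dots<\bar k$. We pass from $F_{k_j}$ to $F_{k_{j+1}}$ on $\Omega$ by adding the functions $g=\psi_i(F_{k_{j+1}}-F_{k_j})$ one at a time. If the partition is fine enough, every intermediate function is within $\rho$ of $F_{k_j}$ in $C^2$.

Let $\sigma_0$ be the slope of $f_{k_j}$ at a point in the support of $\psi_i$. By Lemma 3(b), Lemma 4 applies with $\sigma=\sigma_0-O(\rho)$ and $\kappa=4k_j\sigma_0^{3/2}+O(\rho)$. Then $\kappa^2/\sigma^3\le16k_j^2+O(\rho)$. The number of applications does not depend on $\gamma$, so the total number of flips is at most
$$\Big((1+\varepsilon)\frac{27}{16}\int_0^{\bar k}k^2\,dA(V_k)+O(\rho)+o(1)\Big)\frac1{w\gamma^3}.$$
By (8), this is less than $n$ when $\varepsilon$, $\rho$ and $\gamma$ are small. The remaining flips are ignored. The final region comes within $O(\rho)+o(1)$ of every point of $V_{\bar k}$. A diagonal argument over $\bar k$ and $\rho$ completes the proof. ∎

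## Results

### Optimal AUC and accuracy

Define
$$\Psi(u)=\int_0^u(v\coth v-1)\,dv,\qquad G(u)=\Psi''(u)=\coth u-\frac{u}{\sinh^2u}.$$
Both functions are strictly increasing, $\Psi$ from $0$ to $\infty$ and $G$ from $0$ to $1$. Let $L_u$ be the region under the *logistic* ROC curve
$$\frac y{1-y}=e^{2u}\frac x{1-x}.$$

**Theorem 2.** *In the regime (1), the following hold.*

*(a) The optimal AUC converges to $(1+G(u))/2$, where $\frac{27}{16}\Psi(u)=\tau$. The regions of any testers that attain this limit converge to $L_u$.*

*(b) The optimal accuracy converges to $(1+G(u))/2$, where $\frac{27}{8}\Psi(u)=\tau$. This limit can be attained with asymptotically equal error rates under the two hypotheses.*

*Proof.* For $s=1/\sinh v$, consider the function
$$s-se^{-v}\cosh\phi\quad\text{for }|\phi|\le v,\qquad T(\phi)\quad\text{for }|\phi|>v.\tag{9}$$
It is continuously differentiable and satisfies $E-E''=s\mathbf 1_{[-v,v]}$, so it is a risk curve. Its ROC curve is
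$$x=\tfrac s2(e^{-\phi}-e^{-v}),\qquad1-y=\tfrac s2(e^{\phi}-e^{-v}),$$
which is the boundary of $L_v$. By (2),
$$H(L_v)=1-\frac v{\sinh v},\qquad A(L_v)=\frac{1+G(v)}2.$$
The function (9) satisfies (5) for $K=\triangle$. Lemma 3(a) therefore gives, for every $K$,
$$V_{\sinh v}\subseteq L_v.\tag{10}$$

For $K=L_u$ we have $V_{\sinh v}=L_{\min(v,u)}$. Lemma 3(d) then yields
$$C(L_u)=\int_0^u\sinh v\,dH(L_v)=\Psi(u).$$
Now suppose $A(K)\ge A(L_u)$. By (10),
$$C(K)\ge\int_0^{\sinh u}2k\big(A(L_u)-A(L_{\operatorname{arsinh}k})\big)dk=\Psi(u).$$
Equality requires $A(K)=A(L_u)$ and $V_{\sinh v}=L_v$ for all $v<u$, and hence $K=L_u$. Part (a) follows from Theorem 1.

For (b), we show that the least cost of a region with $E_K(0)\le1-G(u)$ is $2\Psi(u)$. Put $s_0=1/\sinh u$, and define $v(s)$ and $m(s)$ by
$$\sinh v(s)=\min(s/s_0^2,\,1/s),\qquad m(s)=1-\operatorname{sech}v(s).$$
Substituting $v$ for $s$ on each side of $s_0$ gives
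$$\int_t^\infty m=\tanh\frac{v(t)}2\ \ (t\ge s_0),\qquad\int_0^\infty m=G(u),\qquad\int_0^\infty\frac{h(m(s))}s\,ds=2\Psi(u).\tag{11}$$

Let $E_K(0)\le1-G(u)$ and put $Y(s)=E^s(0)$. By Lemma 3(c,d), $Y$ is Lipschitz and
$$C(K)=\int_0^\infty\big(H(K)-H(V_{1/s})\big)\frac{ds}{s^2}\ge\int_0^\infty\frac{h(Y'(s))}s\,ds.$$
We bound $h$ below by its tangent at $m(s)$. Its slope satisfies
$$\frac{h'(m(s))}s=\min(s_0^{-2},s^{-2})=\int_{\max(s,s_0)}^\infty\frac{2\,dt}{t^3}.$$
Consequently,
$$C(K)\ge2\Psi(u)+\int_{s_0}^\infty\frac2{t^3}\Big(Y(t)-Y(0)-\int_0^tm\Big)dt.$$
For $t\ge s_0$, (9)–(11) give $Y(t)\ge1-\tanh(v(t)/2)=1-\int_t^\infty m$. The expression in parentheses is thus at least $1-Y(0)-G(u)\ge0$. Hence $C(K)\ge2\Psi(u)$.

It remains to attain this bound. Let $c(v)=s_0e^{-u}-s_0^2(u-v)$, and define
$$E(\phi)=s_0^2\sinh|\phi|-c(|\phi|)\cosh\phi\quad\text{for }|\phi|\le u,\qquad E=T\quad\text{elsewhere}.$$
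This function is continuously differentiable, with $E-E''=2s_0^2\sinh|\phi|$ on $(-u,u)$. It is therefore the risk curve of a region $K$. Since $E(0)=1-G(u)$ and $E'(0)=0$, this region contains a point with both error rates equal to $(1-G(u))/2$.

We identify its curves $E^s$. For $s\le s_0$, take $s-c(v(s))\cosh\phi$ on $|\phi|\le v(s)$ and $E$ elsewhere. For $s\ge s_0$, take (9). These are continuously differentiable risk curves. They start at $E$ when $s=0$, and their derivative in $s$ is
$$\big(1-\cosh\phi/\cosh v(s)\big)_+,$$
so they are feasible.

They also satisfy (5). For $s\ge s_0$ this was noted above. For $s\le s_0$, the quantity $E^s-(E^s)''$ equals $s$ on $|\phi|<v(s)$. It is at least $s$ on $v(s)<|\phi|<u$, where $E^s=E$. On $|\phi|\ge u$ the two constraints coincide.

Integrating the derivative in $s$ over $\phi$ gives $-\frac d{ds}H(V_{1/s})=h(m(s))$. By Lemma 3(d) and (11), $C(K)=2\Psi(u)$. Part (b) now follows from Theorem 1. ∎

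### Sample and memory requirements

Fix $\delta\in(0,\frac12)$ and solve $G(u)=1-2\delta$. Extra flips and states never hurt, so Theorem 2(b) can be inverted. For $\log^2(1/\gamma)\ll w\ll1/\gamma$, the least number of flips that gives error at most $\delta$ under both hypotheses is
$$n=(1+o(1))\,\frac{27\,\Psi(u)}{8\,w\gamma^3}.$$
Some rounded values follow.

| Accuracy $1-\delta$ | $u$ | Required $nw\gamma^3$ |
|---|---|---|
| 2/3 | 0.518 | 0.0515 |
| 0.90 | 1.594 | 1.39 |
| 0.99 | 3.136 | 8.76 |

If the probability of heads is $\frac12\pm n^{-c}$ with $1/3<c<1/2$, then $\gamma=2n^{-c}$, and the least width is
$$\Big(\frac{27}{64}\Psi(u)+o(1)\Big)n^{3c-1}.$$
Fixing a tester's random choices at their best values does not increase its average error. The same formulas therefore hold for deterministic testers when $\delta$ bounds the average of the two error rates.

## Related work

### Testing with limited memory

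Cover (1969) studied finite-memory tests with time-varying updates, and Cover, Freedman, and Hellman (1976) described the structure of optimal rules for a finite sample. Hellman and Cover (1970) treated time-invariant machines with unlimited data. Berg, Ordentlich, and Shayevitz (2024) survey the area, with emphasis on the time-invariant model, and discuss how little is known about full sample–memory curves.

Brody and Verbin (2010) and Steinberger (2013) analyzed the coin problem at constant width. Braverman, Garg, and Woodruff (2020) proved that polynomial width is necessary at bias of order $n^{-1/2}$, and Braverman et al. (2024) extended their approach to multiple passes. The closest result is the threshold at bias $n^{-1/3}$ of Braverman, Garg, and Zamir (2021). Above that threshold, their result gives the memory in bits up to a constant factor, and ours gives it up to an additive $o(1)$. Recent work also treats the coin problem in the broadcast model (Kazemi and Jog 2026) and Gaussian testing with few states (Wu, Wang, and Deng 2026).

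### Geometric techniques

The duality between ROC curves and risk curves is classical; see Drummond and Holte (2006) and Reid and Williamson (2011). Cutting a concave potential by successive lines appears in Chacon and Walsh (1976). Paterson et al. (2009) obtained a cube law for the maximum overhang problem by comparing the second moment of a mass distribution with its mean absolute difference. Our comparison of $H$ with $A$ follows the same principle. The sharp constant comes from counting pieces and integrating over all multipliers $k$.

The regions $V_k$ are analogous to isoperimetric subsets of a convex body (Stredulinsky and Ziemer 1997), and Lemma 3 uses standard obstacle-problem arguments (Kinderlehrer and Stampacchia 1980). Recursing without a memory stack is an idea of Braverman, Garg, and Zamir (2021). To make the recursion asymptotically lossless, the Appendix combines local grid refinement (Brandt 1977) with the subdivision identity for box splines (de Boor, Höllig, and Riemenschneider 1993).

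## Conclusions

We characterized the limiting ROC curves of finite-memory testers for the coin problem and obtained the optimal accuracy and AUC with exact constants. The AUC-optimal curve is logistic. The best AUC from $n$ flips asymptotically equals the best accuracy from $2n$ flips, as it does with unlimited memory.

The results assume a symmetric coin, updates that may depend on time, and $\log^2(1/\gamma)\ll w\ll1/\gamma$. We have not determined the limit when $w\gamma$ tends to a positive constant, nor the constants for other observation models.

## Appendix

This appendix proves Lemma 4. Almost all states hold a fine lattice on one short interval, while $o(w)$ states hold the rest of the curve on progressively coarser grids. Implied constants may depend on the fixed data of the lemma.

### Patches and parameters

Fix an integer $M\ge8$ with $(M+5)/M\le1+\varepsilon$, and let $B=\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}*\mathbf 1_{[0,M]}$. This nonnegative function is supported on $[0,M+2]$ and equals $1$ on $[2,M]$. It satisfies $|B|,|B'|,|B''|\le1$ and $\sum_{i\in\mathbb Z}B(x-i)=M$. Splitting each indicator into halves gives
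$$4B(x)=\sum_{e\in\{0,1\}^3}B(2x-e_1-e_2-Me_3).\tag{12}$$

A *patch* $P$ with origin $a$ and scale $r$ has interval $[a-r,a+(M+3)r]$ and two associated functions,
$$B_P(x)=r^2B\big((x-a)/r\big),\qquad\widetilde B_P(x)=B_P(x-3r)+B_P(x+3r).$$
On its interval, $\widetilde B_P\ge r^2$. Its eight children, counted with multiplicity, have scale $r/2$ and origins $a+(e_1+e_2+Me_3)r/2$. Their intervals lie inside that of $P$. By (12), their functions $B_{P'}$ sum to $B_P$.

Set
$$\ell=\frac{16\gamma\sigma}{3\kappa},\qquad d=\gamma\sigma\ell-\frac{\kappa\ell^2}8=\frac{\gamma\sigma\ell}3,\qquad r_*=\frac{w\ell}{M+5},\qquad m=\lceil\sqrt w\rceil,\qquad\Lambda=\log_2\frac1\gamma.$$
Let $J\ge0$ be the least integer with $2^Jr_*\ge1/\Lambda$, and put $r_j=2^{J-j}r_*$. By (1), $r_0\to0$, $\Lambda/m\to0$, $m\Lambda=o(w)$, and eventually $J\le\Lambda$.

The *roots* are the patches of scale $r_0$ with origins $ir_0\in[-1,2]$. Their descendants of scale $r_J=r_*$ are the *leaves*. Let $N=\lceil m/r_0^2\rceil$. Root $i$ and all its descendants receive the coefficient
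$$\eta_i=\frac{g(ir_0)}{MNr_0^2}=O(1/m).$$
For small $\gamma$, the intervals of roots with $\eta_i>0$ lie inside $I\cap\Omega$, a fixed distance from its ends.

### The procedure

We maintain a reference function $F$, initially $f$ minus a constant that is $o(1)$. We also maintain a set of *marked* abscissas at which $F$ is available. A grid on $\Omega$ with gaps at most $2r_0/m$ and $O(m\Lambda)$ points is always marked.

A patch $P$ with scale $r$ and coefficient $\eta>0$ is processed as follows.

1. Subtract $(\kappa/m^2)\widetilde B_P$ from $F$.
2. If $P$ is not a leaf, mark the grid of spacing $r/m$ on its interval, process its eight children in turn, and remove the marks just added.
3. If $P$ is a leaf, add $\eta B_P$ to $F$ using $\lceil\eta r_*^2/d\rceil$ flips, as described below.

By (12), completely processing a patch of scale $r_j$ changes $F$ by
$$\eta B_P-\frac\kappa{m^2}\sum_{j'=j}^J\big(B_P(\cdot-3r_{j'})+B_P(\cdot+3r_{j'})\big).\tag{13}$$
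For a root with $\eta\le0$, we simply add the nonpositive function (13) to $F$, using no flips. The procedure makes $N$ rounds through all roots.

### Slope and curvature

On $[-\frac12,\frac32]$, a complete round adds $\bar g/N$ and subtracts the constant $2(J+1)\kappa Mr_0^2/m^2$, where
$$\bar g(x)=\frac1M\sum_ig(ir_0)B(x/r_0-i).$$
The functions $\bar g$, $\bar g'$ and $\bar g''$ are local averages of the values, first difference quotients and second difference quotients of $g$. They therefore converge uniformly to $g$, $g'$ and $g''$. The constants subtracted in all rounds total $O(\Lambda/m)=o(1)$.

In an incomplete round, only $O(1)$ completed roots affect any given point. Within the current root, each depth contributes at most eight completed patches of the form (13) and one unfinished patch. Near any point, the change made in this round is thus a combination of translates of functions $B_P$ with total absolute coefficient
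$$O\big(\Lambda(1/m+\Lambda/m^2)\big)=o(1).$$
Each $B_P$ has first and second derivatives bounded by $1$. Hence, for small $\gamma$,
$$F'\ge\sigma,\qquad F''\ge-\kappa\qquad\text{on }I\tag{14}$$
at all times. This remains true when only a fraction of a leaf's increment has been added. At the end, $F=f+g+o(1)$ uniformly on $\Omega$.

### Availability

By (14), linear interpolation across a gap of length $t$ loses at most $\kappa t^2/8$. When a patch of scale $r$ is entered, marked points cover its interval with gaps at most $2r/m$. Interpolation therefore loses at most $\kappa r^2/(2m^2)$, while Step 1 lowers $F$ by at least twice that amount. After Step 1, the function $F+\kappa r^2/(2m^2)$ is available on the whole interval. This justifies the new marks in Step 2.

At a leaf, we carry the marked points through every flip at their heights from before Step 1, using $z\circ z=z$. Since $\ell\le r_*/m$ for small $\gamma$, these points keep $F+\kappa\ell^2/8$ available on the leaf's interval. Put
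$$\nu=\lceil\eta r_*^2/d\rceil,\qquad U_t=F+\frac{\kappa\ell^2}8+\frac t\nu\,\eta B_P.$$
We claim that after $t$ flips, $U_t$ is available at the points of $\ell\mathbb Z+tq\ell$ in the leaf's interval. This holds for $t=0$.

Consider a point $x$ of the next lattice. If $B_P(x)=0$, the required height is already available. Otherwise, $x+p\ell$ and $x-q\ell$ belong to the current lattice and lie in the interval. The product of the corresponding points has abscissa $q(x+p\ell)+p(x-q\ell)=x$. Since $p-q=\gamma$, its height is
$$qU_t(x+p\ell)+pU_t(x-q\ell)+\gamma\big(U_t(x+p\ell)-U_t(x-q\ell)\big).$$
By (14), this is at least
$$U_t(x)-\tfrac12\kappa pq\ell^2+\gamma\sigma\ell\ge U_t(x)+d\ge U_{t+1}(x),$$
which proves the claim.

After $\nu$ flips, interpolation on the lattice makes $F+\eta B_P$ available on the support of $B_P$. Marked points outside the support are unaffected, so Step 3 is justified. When all rounds are complete, interpolation on the permanent grid makes $f+g-o(1)$ available on $\Omega$.

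### Counting states and flips

Each flip produces $O(m\Lambda)=o(w)$ marked points and at most $\frac{M+4}{M+5}w+1$ lattice points. For small $\gamma$, the total is at most $w-1$, as Lemma 1(b) requires.

The number of leaves processed is $O(N8^J/r_0)=O(m/r_*^3)=o(1/(w\gamma^3))$, so the rounding in $\nu$ is negligible. Apart from rounding, the number of flips is
$$N8^J\,\frac{r_*^2}d\sum_i(\eta_i)_+=\frac{\sum_ir_0\,g_+(ir_0)}{Mr_*d}=\frac{M+5}M\cdot\frac{\int g_++o(1)}{w\,\ell d}.$$
Since $\ell d=256\gamma^3\sigma^3/(27\kappa^2)$, this is the bound in Lemma 4. ∎
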